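# Safety Causes a Curse of Dimensionality in High-Confidence Bayesian Optimization with Rough Matérn Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization maximizes an unknown objective while evaluating only parameters that satisfy an unknown constraint. We ask how many evaluations this takes on average when the two functions are independent Matérn-$\nu$ Gaussian process samples on a $d$-dimensional cube, observed with Gaussian noise. The goal is to come within $\varepsilon$ of the best value that is connected to a safe seed with margin $\varepsilon$, at a cost polylogarithmic in the inverse failure probability. Let $p$ be the optimal exponent of $1/\varepsilon$ in this cost. For every $\nu<2$ we prove that $p=1+d\min\{1,2-\nu\}/\nu-o(1)$ as $d\to\infty$. In every dimension, $p=d+1$ for $\nu=1$ and $p=2$ for $\nu\ge2$. If unsafe evaluations are permitted, the exponent is at most $2$ for all $\nu$ and $d$, so the growth with $d$ is due to safety alone. The upper bound comes from an algorithm that refines the safe set only where the constraint is nearly zero and nearly flat, or where the optimum may lie. The lower bound shows that a safe algorithm must inspect many such places, because each could open into a better region.

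**Keywords:** Safe Bayesian Optimization, Safe Exploration, Gaussian Processes, Sample Complexity, Lower Bounds

## 1 Introduction

When a controller or a treatment is tuned by experiment, some parameters must never be tried, and it is not known in advance which ones. Safe Bayesian optimization (BO) addresses this by modeling the objective and the constraint with Gaussian processes (GPs). Starting from one safe parameter, it alternates between enlarging the set known to be safe and optimizing inside that set (Sui et al., 2015; Berkenkamp et al., 2023).

Bottero et al. (2024) aim to make this process data-efficient on continuous domains. Their algorithm, ISE-BO, seeks information either about safety or about the optimal value, and they test it on GP samples. Their guarantees concern finite domains and grow with the number of safe parameters. They also observe that learning the whole reachable safe set may be wasteful when only its optimum is wanted. This raises a basic question: on a GP sample, how much must be learned about safety in order to find the safe optimum?

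**Our contribution.** We answer this question for independent Matérn-$\nu$ samples on $[-1,1]^d$, up to an error in the exponent that vanishes as $d$ grows. We consider algorithms that are safe and $\varepsilon$-optimal with probability $1-\delta$ and use $\varepsilon^{-p}\,\mathrm{polylog}(1/\delta)$ noisy evaluations in expectation. Let

$$\kappa(\nu)=\frac{\min\{1,(2-\nu)_+\}}{\nu}.$$

We show that the optimal exponent satisfies $p\le\max\{2,1+d\kappa(\nu)\}$. Our main result is the lower bound $p\ge1+d\kappa(\nu)-O(d^{-c})$ for every $\nu<2$, with $c>0$ independent of $d$. The following bounds hold in every dimension.

| $\nu$ | Information-gain rate | Safe evaluations only | Unsafe evaluations permitted |
|---|---|---|---|
| $1/2$ | $2d+2$ | $2d-1\le p\le2d+1$ | $\le2$ |
| $1$ | $d+2$ | $p=d+1$ | $\le2$ |
| $3/2$ | $2+2d/3$ | $\max\{2,\frac{d+2}3\}\le p\le\max\{2,\frac{d+3}3\}$ | $\le2$ |
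| $\ge2$ | $2+d/\nu$ | $p=2$ | $\le2$ |

The lower bounds use a quasi-polynomially small $\delta$ when failure is averaged over the prior. They hold already for $\delta=1/10$ when the guarantee is required for every pair of functions in a Hölder ball of polylogarithmic radius.

### 1.1 Related work

SafeOpt (Sui et al., 2015) and its goal-oriented variant (Turchetta et al., 2019) are analyzed on finite domains. Bottero et al. (2022, 2024) and Hübotter et al. (2024) direct exploration by information gain. The closest guarantee to ours is that of Prajapat et al. (2024), who treat continuous domains and constraints of bounded norm in a reproducing kernel Hilbert space (RKHS). They explore the region connected to the seed with margin $\varepsilon$ once $n\gtrsim\beta_n\gamma_n/\varepsilon^2$, where $\gamma_n$ is the maximum information gain and $\beta_n$ is a confidence parameter. With the Matérn rate for $\gamma_n$ (Vakili et al., 2021), a condition of this form gives the exponent $2+d/\nu$ in the table, even if $\beta_n$ is logarithmic. We adopt their benchmark and their use of connectedness. We know of no published lower bound for this benchmark under a Matérn prior.

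Without constraints, GP samples are known to be easier than $\gamma_n$ suggests, both for Brownian motion (Grill et al., 2018; Wang et al., 2022) and for sufficiently smooth priors (Scarlett, 2018; Iwazaki, 2025). Our results show when this advantage survives the safety requirement.

Several of our tools have earlier sources. The optimization phase is a branch-and-bound scheme (Munos, 2011), analyzed by a shift argument in the spirit of Molchan (1999). Points where a field and its gradient are both small govern the stability of nodal domains in Nazarov and Sodin (2009). Hidden bumps and changes of measure are standard in lower bounds (Kaufmann et al., 2016; Scarlett et al., 2017; Bachoc et al., 2021). Averaging a Gaussian shift over random paths and bounding a second moment follows Arias-Castro et al. (2008).

## 2 Problem Statement and Preliminaries

Let $\mathcal X=[-1,1]^d$, with seed $x_0=0$. Evaluating $x\in\mathcal X$ reveals the objective $f(x)$ and the constraint $s(x)$, each with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. A parameter is *safe* if $s(x)\ge0$. The seed always counts as safe, which spares us conditioning on $s(x_0)\ge0$. An algorithm may be adaptive and randomized. It stops after $N$ evaluations and returns a parameter $\hat x$.

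We write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ for the maximum, $\ell_1$ and Euclidean norms, $e_i$ for the coordinate vectors, and $r_j=2^{-j}$.

### 2.1 Probabilistic model

The functions $f$ and $s$ are independent centered GPs with the same known Matérn kernel of smoothness $\nu>0$. This kernel is a mixture of Gaussian kernels:

$$k(x,y)=\int_0^\infty e^{-\lambda\|x-y\|^2/2}\,\mu(d\lambda),\qquad \mu(d\lambda)\propto\lambda^{-\nu-1}e^{-\lambda_0/\lambda}\,d\lambda. \tag{1}$$

Here $\mu$ is a probability measure and $\lambda_0>0$ fixes the lengthscale. The RKHS $\mathcal H$ of $k$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$.

For $0<\alpha\le2$, let $\|g\|_\alpha$ be the least $L$ such that, on $\mathcal X$, we have $|g|\le L$ and

- $|g(x)-g(y)|\le L|x-y|^\alpha$, if $\alpha\le1$;
- $|\nabla g|_1\le L$ and $|\nabla g(x)-\nabla g(y)|_1\le L|x-y|^{\alpha-1}$, if $\alpha>1$.

We always take $\alpha<\nu$, so that $\|f\|_\alpha$ and $\|s\|_\alpha$ are almost surely finite.

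### 2.2 Reachable safe set and safe optimum

**Definition 1 (Safe optimum).** The reachable set $R_\varepsilon$ consists of the points joined to $x_0$ by a path in $\{x\in\mathcal X:s(x)\ge\varepsilon\}$. The safe optimum is $f_\varepsilon^*=\sup_{R_\varepsilon}f$, with $\sup\emptyset=-\infty$. A run *succeeds* if it stops, all evaluated parameters and $\hat x$ are safe, and $f(\hat x)\ge f^*_\varepsilon-\varepsilon$.

Bottero et al. (2024) define reachability through GP confidence intervals. We use paths so that the benchmark does not depend on a choice of such intervals.

**Definition 2 (Guarantees).** An algorithm has the *Bayesian guarantee* if it succeeds with probability at least $1-\delta$ when $f$ and $s$ are drawn from the prior. It has the *uniform guarantee* for $(\alpha,L)$ if it succeeds with probability at least $1-\delta$ on every fixed pair with $\|f\|_\alpha,\|s\|_\alpha\le L$.

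In both cases the cost is $\mathbb EN$ under the prior. Constants $c,C>0$ may change from line to line. Unless we say otherwise, they may depend on $d,\nu,\lambda_0,\alpha$ and the slack $\zeta$ in the theorems. They never depend on $\varepsilon,\delta,\sigma$ or $L$.

## 3 Safe Optimization Algorithm

Where the constraint falls steeply through zero, there is no passage to discover, and a coarse description of the boundary suffices. The algorithm therefore covers $R_\varepsilon$ by boxes that are as large as possible, and then optimizes in each box.

Given $\alpha$, $L\ge1$ and $\varepsilon\le1/3$, set

$$\eta_j=Lr_j^\alpha,\qquad \tau_j=5000d\,\eta_j,\qquad \Delta_j=26d\,\eta_j,\qquad G_j=r_j\mathbb Z^d\cap\mathcal X.$$

Let $J$ be the least integer with $\tau_J\le\varepsilon/3$. A *cube of level $j$* is a closed cell of the grid $G_j$. A *probe* averages repeated evaluations at one parameter to obtain estimates $\hat f$ and $\hat s$. The lemmas of this section hold on the *good event* that $\|f\|_\alpha,\|s\|_\alpha\le L$ and all probe errors are at most $\eta_J$. All proofs are in Appendix A.

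### 3.1 Safe exploration

An *anchor* is a pair $(w,j)$ with $0\le j\le J$ and $w\in G_j$, for which a probe has returned $\hat s(w)\ge\tau_j$. Its *box* is $W=\{y\in\mathcal X:|y-w|\le5r_j\}$. A box may contain unsafe parameters, but we can *approach* any $y\in W$ safely, as follows.

If $\alpha\le1$, probe $y$. If $\alpha>1$, let $g(t)=s(w+t(y-w))$, start at $t=\eta_J/L$, and repeat these steps:

1. Probe $w+t(y-w)$. If $t=1$, return the estimates.
2. If $\hat g(t)<20\eta_J$, give up.
3. Replace $t$ by $\min\{1,\ t+t\,\hat g(t)/(2\hat g(0))\}$.

**Lemma 3.** *An approach uses $O(J)$ probes, all of them safe. It returns estimates at $y$ whenever $s(y)\ge21\eta_J$.*

To *climb* from an anchor $(w,j)$, approach all $v\in G_{j-1}$ with $|v-w|\le2r_j$. If some $(v,j-1)$ becomes an anchor, continue climbing from one such anchor. Otherwise, or if $j=0$, declare $(w,j)$ *terminal*.

To *expand* an anchor $(w,j)$, put $j'=\min\{J,j+D\}$, approach all $v\in G_{j'}\cap W$, and climb from each $(v,j')$ that becomes an anchor. Here $D$ is the least integer with $2^{D\alpha}\ge36$ if $\alpha\le1$, and with $2^{D(\alpha-1)}\ge36$ if $\alpha>1$.

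Exploration starts with a probe at $x_0$. If $(x_0,J)$ becomes an anchor, we climb from it and then expand every terminal anchor once, including those found along the way.

Call $(w,j)$ *$a$-flat* if $|s(w)|\le a\tau_j$ and, in case $\alpha>1$, also $r_j|\partial_is(w)|\le a\tau_j$ for all $i$ with $|w_i|<1$.

**Lemma 4.** *The boxes of the terminal anchors cover $R_\varepsilon$. Every terminal anchor is $10$-flat.*

### 3.2 Optimization

Inside a box, we can model both functions even on cubes that are only partly safe.

**Lemma 5.** *Let $Q$ be a cube of level $l$ in the box of an anchor $(w,j)$, with $j\le l\le J$. With $O(J^2)$ safe probes one can compute a closed, possibly empty, rectangle $Q'$ with $Q\cap\{s\ge0\}\subseteq Q'\subseteq Q$, and affine functions $\tilde f,\tilde s$ that are within $\Delta_l$ of $f,s$ on $Q'$.*

These models give an optimistic and a pessimistic value of $Q$:

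$$u^\pm(Q)=\max\{\tilde f(y):y\in Q',\ \tilde s(y)\ge\varepsilon\mp\Delta_l\}\pm\Delta_l.$$

**Algorithm 1**

1. Explore as in Section 3.1.
2. For each terminal anchor $(w,j)$, activate all cubes of level $j$ in its box. Then, for $l=j,\dots,J$:
   - Compute $u^\pm(Q)$ for the active cubes of level $l$.
   - Discard $Q$ if $u^+(Q)=-\infty$, or if $u^+(Q)$ is below some value of $u^-$ computed so far for this anchor.
   - If $l<J$, activate the children of the surviving cubes.
3. Among all surviving cubes of level $J$, take one with the largest $u^+$ and return the point that defines this value. If there is none, return $x_0$.

Appendix A.3 specifies the size of a probe, and a cap on the number of probes that matters only outside the good event.

## 4 Theoretical Results

### 4.1 Upper bound

**Theorem 6.** *Let $\nu>0$, $d\ge1$ and $\zeta>0$, and let $\alpha<\nu$ be at most $2$ and close enough to $\min\{\nu,2\}$. There is a constant $C$ such that the following holds for all $\varepsilon,\delta\in(0,1/3]$, $\sigma\ge0$ and $L\ge C\sqrt{\ln(1/(\varepsilon\delta))}$.*

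*(a) Algorithm 1 has both guarantees of Definition 2, and*

$$\mathbb EN\le CL^C\,(1+\sigma^2/\varepsilon^2)\;\varepsilon^{-(d\kappa(\nu)-1)_+-\zeta}.$$

*(b) If only $\hat x$ is required to be safe, the same guarantees can be achieved with $\mathbb EN\le CL^C(1+\sigma^2/\varepsilon^2)\,\varepsilon^{-\zeta}$.*

*For $\nu>2$ one may take $\alpha=2$ and $\zeta=0$.*

The exponent in (a) counts flat points. A grid of spacing $r=\varepsilon^{1/\nu}$ has about $r^{-d}$ points. The value of $s$ at a given point is of order $r^\nu$ with probability about $r^\nu$. For $1<\nu<2$, each partial derivative is also of order $r^{\nu-1}$ with probability about $r^{\nu-1}$. The product is $\varepsilon^{1-d\kappa(\nu)}$.

### 4.2 Lower bound

Our main result is that, in high dimension, no safe algorithm does substantially better.

**Theorem 7.** *Let $\nu>0$, $d\ge1$, $\zeta>0$, and let $\alpha\in(0,2]$ satisfy $\alpha<\nu$. There are $C,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $\sigma\ge0$. Suppose that an algorithm has either*

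- *the Bayesian guarantee with $\ln(1/\delta)\ge\ln^C(1/\varepsilon)$, or*
- *the uniform guarantee with $\delta\le1/10$ and $L\ge\ln^C(1/\varepsilon)$.*

*(a) If $\nu<2$, then*

$$\mathbb EN\ge(1+\sigma^2/\varepsilon^2)\;\varepsilon^{-(d\kappa(\nu)-1-\vartheta(\nu,d))+\zeta}.$$

*Here $0\le\vartheta(\nu,d)\le C_1d^{-c_1}$, with $C_1,c_1>0$ depending only on $\nu$ and $\lambda_0$. In every dimension, $\vartheta(1,d)=0$, $\vartheta(\tfrac12,d)\le2$ and $\vartheta(\tfrac32,d)\le\tfrac13$.*

*(b) If $\nu>1$, then $\mathbb EN\ge c\,\sigma^2/\varepsilon^2$.*

The proof of (a) uses dead ends that a small perturbation would open. Fix a large integer $K$ and put $r=r_K$. For $I=(i_2,\dots,i_K)\in\{1,\dots,d\}^{K-1}$ with $i_2=1$, the *arm* $\Gamma_I$ is the polygonal path through $r_2e_{i_2},\dots,r_Ke_{i_K}$. Its $j$-th segment joins $r_je_{i_j}$ to $r_{j+1}e_{i_{j+1}}$. Points $y$ on that segment satisfy $r_j/3\le\|y\|\le|y|_1\le r_j$.

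**Definition 8 (Decoy).** A point $x$ is a *decoy* with arm $I$ if

- (D1) $|s(x)|\le r^\nu$ and, in case $\nu>1$, also $|\nabla s(x)|\le r^{\nu-1}$;
- (D2) $s(x+y)\ge\|y\|^\nu/K^2$ and $s(x-y)\le-\|y\|^\nu/K^2$ for all $y\in\Gamma_I$.

Let $\pi_K$ be the probability that a given point is a decoy with some arm. By stationarity, it does not depend on the point.

Raising $s$ along the negative arm turns a decoy into a passage. A safe algorithm never evaluates that arm, so it can notice the change only near $x$.

**Lemma 9.** *Let $\nu<2$, and let $K$ be the largest integer with $8K^2\varepsilon\le r_K^\nu$. Under the assumptions of Theorem 7,*

$$\mathbb EN\ge K^{-C}(1+\sigma^2/\varepsilon^2)\,r^{-d}\,\big(\pi_K-Ce^{-cK^2}\big).$$

Condition (D1) has probability of order $r^{\nu+d(\nu-1)_+}$. In high dimension, (D2) costs little more, because the arm can choose among $d$ directions at every scale.

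**Lemma 10.** *For $\nu<2$ there are numbers $\vartheta(\nu,d)$ with the properties in Theorem 7 such that $\pi_K\ge r^{\nu+d(\nu-1)_++\nu\vartheta(\nu,d)+o(1)}$ as $K\to\infty$.*

Since $r=\varepsilon^{1/\nu+o(1)}$ and $1-(\nu-1)_+=\nu\kappa(\nu)$, these two lemmas prove Theorem 7(a).

### 4.3 The optimal exponent

Fix $\sigma>0$. Let $p(\nu,d)$ be the infimum of all $p$ for which, for some $C$ and all $\varepsilon,\delta\le1/3$, the Bayesian guarantee can be achieved with $\mathbb EN\le C\varepsilon^{-p}\ln^C(1/\delta)$.

**Corollary 11.** *For every $\nu<2$ and $d\ge1$,*

$$1+d\kappa(\nu)-\vartheta(\nu,d)\le p(\nu,d)\le\max\{2,\,1+d\kappa(\nu)\}.$$

*Moreover, $p(\nu,d)=2$ whenever $\nu>1$ and $\nu\ge2d/(d+1)$.*

*Proof.* Apply Theorem 6 with the smallest permitted $L$, and Theorem 7 with $\ln(1/\delta)=\ln^C(1/\varepsilon)$. In the last case, $d\kappa(\nu)\le1$. ∎

## 5 Discussion and Limitations

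The two most common Matérn kernels behave very differently. For $\nu=5/2$, the dimension affects only constants and logarithms. For $\nu=3/2$, the exponent grows like $d/3$ for every acquisition function and stopping rule that meet the assumptions of Theorem 7. That theorem includes $\sigma=0$, so exact measurements do not remove the growth.

Our rates concern fixed $d$ and $\varepsilon\to0$. The constants and logarithmic factors grow quickly with $d$, and Algorithm 1 is not intended for practical use. For $\nu\ne1$ and $\nu<2d/(d+1)$, we do not determine the exponent exactly in a given dimension.

The lower bound is about high confidence. It does not cover cumulative regret, or algorithms that may fail on a constant fraction of the prior. We also assume a correctly specified kernel, independent $f$ and $s$, and homoskedastic noise. We give no upper bound for ISE-BO itself.

## 6 Conclusions

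We have bounded the expected cost of high-confidence safe optimization of independent Matérn samples from both sides, with exponents that agree as the dimension grows. For $\nu\ge2$ the exponent is $2$. For $\nu<2$ it grows linearly with $d$, because a safe algorithm must rule out each possible passage from the inside.

## Appendix A. Proofs

### A.1 Gaussian tools

We use Dudley's entropy bound, the Borell–TIS inequality and the Cameron–Martin theorem (Adler and Taylor, 2007; Bogachev, 1998).

**Regularity.** Let $t=\|x-y\|$ and let $v$ be a unit vector. By (1), the variance of $s(x)-s(y)$ is at most $C\int\min\{1,\lambda t^2\}\,d\mu$. For $\nu>1$, that of $\partial_vs(x)-\partial_vs(y)$ is at most $C\int\lambda\min\{1,\lambda t^2\}\,d\mu$. Hence, with $C$ independent of $d$,

$$\begin{aligned}\mathbb E(s(x)-s(y))^2&\le Ct^{2\nu}&&(\nu<1),\\ \mathbb E(s(x)-s(y))^2&\le Ct^2\ln(2+1/t)&&(\nu=1),\\ \mathbb E(\partial_vs(x)-\partial_vs(y))^2&\le Ct^{2\nu-2}&&(1<\nu<2).\end{aligned}\tag{2}$$

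For $\nu\le1$, let $[s]$ be the supremum over $\mathcal X$ of $|s(x)-s(y)|/(t^\nu\ln^2(2+1/t))$. For $1<\nu<2$, define it with $\nabla s$ and $t^{\nu-1}$ in place of $s$ and $t^\nu$. By Dudley's bound, $[s]$ is almost surely finite. Borell–TIS then gives

$$\mathbb P(\|s\|_\alpha>u)\le Ce^{-cu^2},\qquad\mathbb P([s]>u)\le Ce^{-cu^2}.\tag{3}$$

**Shifts.** For $h\in\mathcal H\times\mathcal H$, the Cameron–Martin density of $(f,s)+h$ has $L^q$ norm $e^{(q-1)\|h\|_{\mathcal H}^2/2}$. By Hölder's inequality, every measurable $\Phi$ with values in $[0,1]$ satisfies

$$\mathbb E\,\Phi((f,s)+h)\le e^{(q-1)\|h\|_{\mathcal H}^2/2}\,\big(\mathbb E\,\Phi(f,s)\big)^{1-1/q}\qquad(q>1).\tag{4}$$

**Correlation.** Closed symmetric convex sets satisfy $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$ under a centered Gaussian measure (Royen, 2014). By approximation, this applies to events that bound absolute values of countably many linear functionals of $s$.

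### A.2 Proofs of Lemmas 3–5

For $\alpha>1$, the first-order Taylor remainder of $f$ or $s$ at distance $t$ is at most $Lt^\alpha$. For every $\alpha$, each point $z$ in a cube of level $l$ admits a vertex $v$ of that cube with

$$s(v)\ge s(z)-\eta_l.\tag{5}$$

For $\alpha>1$, choose $v$ with $\nabla s(z)\cdot(v-z)\ge0$. For $\alpha\le1$, any vertex works.

**Proof of Lemma 3.** An anchor satisfies $s(w)\ge\tau_j/2$. If $\alpha\le1$, then

$$s\ge\tau_j/2-5\eta_j\ge\tau_j/4\quad\text{on }W,\tag{6}$$

which proves the claim.

Let $\alpha>1$. On $[0,1]$, the derivative $g'$ varies by at most $L|y-w|^\alpha\le25\eta_j\le g(0)/100$. The first probe is safe, because $g$ changes by at most $2\eta_J$ on $[0,\eta_J/L]$. Suppose that the procedure moves from $t$ to $t'$. Then $\hat g(t)\ge20\eta_J$, so $g(t)>0$ and

$$0.47\,\frac{g(t)}{g(0)}\le\frac{\hat g(t)}{2\hat g(0)}\le0.54\,\frac{g(t)}{g(0)}.$$

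The mean slope on $[0,t]$ is at least $-g(0)/t$, so $g'\ge-1.01\,g(0)/t$ on $[0,1]$. Thus $g(t')\ge0.45\,g(t)>0$, and every probe is safe.

If $g(t)\ge g(0)/2$, then $t'\ge\min\{1,1.2t\}$. If $g(t)<g(0)/2$, then $g'\le-0.49\,g(0)/t$ on $[0,1]$, so $t'=1$ or $g(t')\le0.8\,g(t)$. The procedure therefore ends after $O(\ln(L/\eta_J))=O(J)$ steps. If it gives up, then $g(t)<21\eta_J<g(0)/2$. In that case $g$ is decreasing, and $s(y)<21\eta_J$. ∎

For later use, let $\alpha>1$, $y\in W$, $\theta\in[0,1]$ and $y_\theta=y+\theta(w-y)$. Since $g'$ is within $g(0)/100$ of its mean,

$$s(y_\theta)\ge(1-\theta)s(y)+\theta\tau_j/4.\tag{7}$$

Lemma 3 also shows that an approach to $v\in G_l$ with $s(v)\ge2\tau_l$ always produces the anchor $(v,l)$.

**Proof of Lemma 4.** If $(x_0,J)$ does not become an anchor, then $s(x_0)<\varepsilon$ and there is nothing to prove. Otherwise, let $U$ be the union of the sets $\{y:|y-w|\le2r_j\}$ over the terminal anchors. A climbing step preserves the relation $|y-w|\le2r_j$, because $2r_j+2r_j=2r_{j-1}$. In particular, $x_0\in U$.

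Suppose that $s(y)\ge\varepsilon$ and $|y-w|\le3r_j$ for a terminal anchor $(w,j)$. We claim that $y\in U$. First, there is a point $z\in\mathcal X$ with $|z-y|\le r_{j'}$ and $s(z)\ge3\tau_{j'}$:

- If $j'=J$, take $z=y$.
- If $j'=j+D$ and $\alpha\le1$, take $z=y$ and use (6).
- If $j'=j+D$ and $\alpha>1$, take $z=y_\theta$ with $\theta=2^{-D}/3$ and use (7).

By (5), some $v\in G_{j'}$ has $|v-y|\le2r_{j'}$ and $s(v)\ge2\tau_{j'}$. This point lies in $W$, so the expansion of $(w,j)$ climbs from $(v,j')$, and $y\in U$.

Thus $U\cap\{s\ge\varepsilon\}$ is both open and closed in $\{s\ge\varepsilon\}$. It follows that $R_\varepsilon\subseteq U$.

Flatness is trivial for $j=0$. If $(w,j)$ is terminal with $j\ge1$, then $s(v)<2\tau_{j-1}\le8\tau_j$ for all $v\in G_{j-1}$ with $|v-w|\le2r_j$. Each of the points $w$ and $w\pm r_je_i$ that lies in $\mathcal X$ shares a cube of level $j-1$ with $w$. By (5), $s\le9\tau_j$ at these points. Since $s(w)>0$, Taylor's formula gives $r_j|\partial_is(w)|\le10\tau_j$ when $\alpha>1$ and $|w_i|<1$. ∎

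**Proof of Lemma 5.** If $\alpha\le1$, probe one point of $Q$, and take constant models and $Q'=Q$. Now let $\alpha>1$ and write $\eta=\eta_l$.

We first estimate values at points that may be slightly unsafe. Put $\theta=r_l/(10r_j)$. An *indirect probe* at $y\in Q$ approaches $y_\theta$ and $y_{2\theta}$, and reports $2\hat s(y_\theta)-\hat s(y_{2\theta})$ and the analogous value for $f$. It fails if either approach gives up. Since $|y_\theta-y|\le r_l/2$, its error is at most $\eta+3\eta_J\le4\eta$. Moreover, $\theta\tau_j/4\ge125d\eta$. By (7) and Lemma 3, it can fail only if $s(y)<-10d\eta$.

Probe all vertices of $Q$ indirectly. If no estimate of $s$ is at least $-5\eta$, then $s<0$ on $Q$ by (5), and we take $Q'=\emptyset$. Otherwise, let $v$ be a vertex with the largest estimate. Then $s(v)\ge-9\eta$, and $s\le s(v)+8\eta$ at every vertex.

Write the points of $Q$ as $y=v+\sum_it_iu_i$, where $t\in[0,1]^d$ and the $u_i$ are the edge vectors at $v$. The slopes $a_i=\nabla s(v)\cdot u_i$ are at most $9\eta$. Let $h_i$ be the first of $1,\frac12,\frac14,\dots$ for which an indirect probe at $v+h_iu_i$ does not fail. Since $s$ is $L$-Lipschitz, this takes $O(J)$ attempts. Define

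$$Q'=\{y\in Q:t_i\le2h_i\text{ for all }i\}.$$

Suppose that $y\in Q$ has $t_i>2h_i$. The attempt at $2h_i$ failed, so $s(v)+2h_ia_i<-(10d-1)\eta$. Hence $a_i<0$, and

$$s(y)<-(10d-1)\eta+9(d-1)\eta+\eta<0.$$

Finally, let $\tilde f$ and $\tilde s$ interpolate the estimates at $v$ and the points $v+h_iu_i$. They differ from the Taylor polynomials at $v$ by at most $5\eta$ at these nodes, and hence by at most $(5+20d)\eta$ on $Q'$. The total error is at most $(6+20d)\eta\le\Delta_l$. ∎

### A.3 Proof of Theorem 6

**Correctness on the good event.** Fix the box $W$ of a pair $(w,j)$, and let $F(t)=\max\{f(y):y\in W,\ s(y)\ge t\}$. By Lemma 5, $u^-(Q)\le F(\varepsilon)$, and $u^+(Q)\ge f(y)$ for every $y\in Q$ with $s(y)\ge\varepsilon$. A cube containing a maximizer for $F(\varepsilon)$ is therefore never discarded. The point $x$ defining $u^+(Q)$ at level $l$ satisfies

$$s(x)\ge\varepsilon-2\Delta_l,\qquad f(x)\ge u^+(Q)-2\Delta_l.$$

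Since $2\Delta_J\le\varepsilon$, Lemma 4 shows that the run succeeds.

**Surviving cubes.** Fix $l$ and write $\Delta=\Delta_l$. By level $l$, the largest value of $u^-$ is at least $F(\varepsilon+2\Delta)-2\Delta$. Indeed, a maximizer $y$ for $F(\varepsilon+2\Delta)$ lies either in an active cube of level $l$, whose $u^-$ is at least $f(y)-2\Delta$, or in a cube discarded earlier, when some $u^-$ exceeded $f(y)$. A cube $Q$ can thus survive only on the event

$$B_Q=\{\exists x\in Q:\ s(x)\ge\varepsilon-2\Delta,\ \ f(x)\ge F(\varepsilon+2\Delta)-4\Delta\}.$$

This event depends only on $(f,s)$.

Let $A_w(a)$ be the event that $(w,j)$ is $a$-flat. When $\alpha>1$, the variables $s(w)$ and $\partial_is(w)$ are independent nondegenerate Gaussians. There are $O(r_j^{-m})$ points of $G_j$ with exactly $m$ coordinates in $(-1,1)$. Each is $11$-flat with probability at most $C\tau_j(\tau_j/r_j)^m$ if $\alpha>1$, and at most $C\tau_j$ if $\alpha\le1$. Since $r_j^\alpha\ge c\varepsilon/L$,

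$$\sum_{w\in G_j}\mathbb P(A_w(11))\le CL^{d+1}r_j^{\alpha(1-d\kappa(\alpha))}\le CL^C\varepsilon^{-(d\kappa(\alpha)-1)_+}.\tag{8}$$

We next count the cubes for which $B_Q$ holds. If $\Delta>J^{-1/2}$, there are only $C(LJ)^C$ cubes of level $l$. Assume then that $\Delta\le J^{-1/2}$.

Choose $\alpha'\in(\nu,2]$ if $\nu<2$, and $\alpha'=2$ otherwise. With $c_Q$ the center of $Q$, define on $\mathcal X$

$$h(y)=J^{-1/2}\|y-c_Q\|^{\alpha'},\qquad f'=f-h,\qquad s'=s-h+3\Delta.$$

After multiplication by a smooth cutoff, $\|y\|^{\alpha'}$ belongs to $\mathcal H$. Indeed, it is smooth if $\alpha'=2$, and otherwise its Fourier transform is $O(\|\omega\|^{-d-\alpha'})$. The shift from $(f,s)$ to $(f',s')$ therefore has squared norm at most $C/J$.

We have $h\le\Delta$ on $Q$. On $B_Q$, the point $x$ thus satisfies $s'(x)\ge\varepsilon$ and $f'(x)\ge F(\varepsilon+2\Delta)-5\Delta$. Any $y\in W$ with $s'(y)\ge\varepsilon$ and $h(y)>5\Delta$ has $s(y)>\varepsilon+2\Delta$, and so $f'(y)<f'(x)$. Hence $(f',s')$ has the following property, which we call $B'_Q$:

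> The part of $W$ where the constraint is at least $\varepsilon$ is nonempty, and all maximizers of the objective on it lie within distance $\rho=(5\Delta\sqrt J)^{1/\alpha'}$ of $c_Q$.

Any one pair of functions has this property for at most $C(\rho/r_l)^d$ cubes $Q$. The shift changes $s(w)$ by at most $103d\eta_j\le\tau_j$. For $\alpha>1$, it changes each $r_j\partial_is(w)$ by at most $10d\eta_j$. It therefore maps $A_w(10)$ into $A_w(11)$.

Apply (4) with $q=J$, and use $t^{1-1/J}\le4^d(t+4^{-dJ})$. This gives

$$\mathbb P(A_w(10)\cap B_Q)\le C\,\mathbb P(A_w(11)\cap B'_Q)+C\,4^{-dJ}.$$

There are $O(4^{dJ})$ pairs $(w,Q)$, and $\rho/r_l\le C(LJ)^C\varepsilon^{-(1/\alpha-1/\alpha')}$. Together with (8), we obtain for all $j\le l\le J$

$$\sum_{w,Q}\mathbb P(A_w(10)\cap B_Q)\le C(LJ)^C\,\varepsilon^{-(d\kappa(\alpha)-1)_+-d(1/\alpha-1/\alpha')}.\tag{9}$$

**Total cost.** On the good event, the initial climb, each terminal anchor and each surviving cube account for $O(J^2)$ probes. By Lemma 4, (8) and (9), the expected number of probes on this event obeys a bound of the same form as (9).

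The number of probes on the good event is also always below $P=CJ^44^{dJ}$. We stop the algorithm if it reaches $P$ probes. Each probe averages $1+\lceil2\sigma^2\eta_J^{-2}\ln(8P^2/\delta)\rceil$ evaluations, so that all probes are accurate with probability at least $1-\delta/(2P)$. This proves the uniform guarantee.

By (3) and the lower bound on $L$, the Hölder bounds fail with probability at most $\delta/(2P)$. This proves the Bayesian guarantee. It also shows that the complement of the good event contributes at most one probe in expectation.

Finally, $\eta_J\ge c\varepsilon$ and $J+\ln(1/\delta)\le CL^2$. Since $\kappa$ is continuous, taking $\alpha$ and $\alpha'$ close to $\min\{\nu,2\}$ proves (a). For $\nu>2$, take $\alpha=\alpha'=2$.

For (b), run steps 2 and 3 with $W=\mathcal X$ and $j=0$. Take $Q'=Q$ and build the models from direct probes at vertices. The same argument applies without the events $A_w$. ∎

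### A.4 Proofs of Lemma 9 and Theorem 7(b)

**Change of measure.** Fix two instances that differ by $(g^f,g^s)$, and let $P$ and $P'$ be the corresponding laws of a run. Let $E$ be a set of terminating runs, each of which satisfies $\sum_n(g^f(x_n)^2+g^s(x_n)^2)\le\sigma^2$. Then

$$P(E)^2\le e\,P'(E).\tag{10}$$

For $\sigma=0$, the runs coincide on $E$. For $\sigma>0$, let $\Lambda_n$ be the likelihood ratio of $P$ to $P'$ after $n$ evaluations. Under $P'$, the process

$$\Lambda_n^2\exp\Big(-\sigma^{-2}\sum_{m\le n}\big(g^f(x_m)^2+g^s(x_m)^2\big)\Big)$$

is a nonnegative martingale with mean one. Optional stopping and the Cauchy–Schwarz inequality give (10).

**Proof of Lemma 9.** Let $\mathcal G$ be the event that $\|f\|_\alpha$, $\|s\|_\alpha$ and $[s]$ are all at most $K$. By (3), $\mathbb P(\mathcal G^c)\le Ce^{-cK^2}$.

Write $B(z,t)$ for a closed Euclidean ball, and put $b=K^{-6/\min\{\nu,1\}}$. Choose a $5r$-separated set $\mathcal Z\subset B(-e_1/4,b/4)$ with at least $c(b/r)^d$ points. Suppose that $\mathcal G$ holds and that $x\in\mathcal Z$ is a decoy with arm $I$.

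*The arms have a thickness.* Let $r/2\le t\le1/4$. By (D1) and the bound on $[s]$,

$$|s|\le CK^3t^\nu\quad\text{on }B(x,2t).\tag{11}$$

For $\nu>1$, we also have $\|\nabla s\|\le CK^3t^{\nu-1}$ on this ball. For every $\nu<2$, the values of $s$ at two points of the ball at distance at most $bt$ thus differ by at most $CK^{-3}t^\nu$. By (D2), for large $K$ and every $y\in\Gamma_I$,

$$s\ge\frac{\|y\|^\nu}{2K^2}\ge\varepsilon\ \text{ on }B(x+y,b\|y\|),\qquad s<0\ \text{ on }B(x-y,b\|y\|).\tag{12}$$

For $y=e_1/4$, the first ball contains $x_0$. Hence $x+\Gamma_I\subseteq R_\varepsilon$.

*Opening the decoy.* Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $B(0,1)$ and equals one on $B(0,1/2)$. Let $\chi_{z,t}=\chi((\cdot-z)/t)$. By scaling, $\|\chi_{z,t}\|_{\mathcal H}$ and $\|\chi_{z,t}\|_\alpha$ are at most $Ct^{-\nu}$ for $t\le1$.

Let $P_j$ be a $(br_j/6)$-net of the $j$-th segment of $\Gamma_I$, with at most $C/b$ points. Define

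$$g^s=K^4r^\nu\chi_{x,2r}+K^4\sum_{j=2}^{K-1}r_j^\nu\sum_{y\in P_j}\chi_{x-y,\,br_j/3},\qquad g^f=3K\chi_{x-e_1/4,\,b/4}.$$

These functions depend only on $(x,I)$, and both of their norms are at most $K^C$.

By (11), $s+g^s\ge\varepsilon$ on $B(x,r)$ and on $x-\Gamma_I$. In the perturbed instance $(f+g^f,s+g^s)$, the point $x-e_1/4$ is therefore reachable, and the safe optimum is at least $2K$.

On $\{s\ge0\}$, however, (12) shows that every bump except $K^4r^\nu\chi_{x,2r}$ vanishes. In particular, the perturbed objective is at most $K$ on that set.

*The decoy must be inspected.* Let $N_x$ count the evaluations in $B(x,2r)$, and put $m=\lfloor\sigma^2/(K^4r^\nu)^2\rfloor$. Let $E_x$ be the set of runs that succeed on $(f,s)$ and have $N_x\le m$. Every such run fails on the perturbed instance. If $\Phi$ denotes the failure probability on a fixed instance, then (10) gives

$$\mathbb P(E_x\mid f,s)^2\le e\,\Phi(f+g^f,s+g^s).\tag{13}$$

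Under the uniform guarantee, both instances lie in the Hölder ball, because $K\asymp\ln(1/\varepsilon)$. Hence

$$\mathbb P(N_x>m\mid f,s)\ge1-\tfrac1{10}-\sqrt{e/10}\ge\tfrac13.$$

Under the Bayesian guarantee, take square roots in (13) and average over the prior. Jensen's inequality and (4) with $q=2$ give

$$\mathbb P(\mathcal G,\ x\text{ is a decoy with arm }I,\ E_x)\le e^{K^C}\delta^{1/4}.$$

There are at most $d^K$ arms. If the constant in Theorem 7 is large enough, then $d^Ke^{K^C}\delta^{1/4}+\delta\le e^{-K^2}$.

In both cases, $\mathbb P(N_x>m)\ge(\pi_K-Ce^{-cK^2})/3$. The balls $B(x,2r)$ for $x\in\mathcal Z$ are disjoint, so

$$\mathbb EN\ge(m+1)\sum_{x\in\mathcal Z}\mathbb P(N_x>m).$$

Since $r^\nu\le CK^2\varepsilon$, we have $m+1\ge K^{-C}(1+\sigma^2/\varepsilon^2)$. The lemma follows. ∎

**Proof of Theorem 7(b).** Affine functions on $\mathcal X$ extend to elements of $\mathcal H$. With positive probability, the functions $f(y)-y_1$ and $s(y)-(1/4-y_1)$, together with their first partial derivatives, are therefore bounded by $1/8$ on $\mathcal X$.

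On this event, $s$ decreases in $y_1$, is at least $1/8$ for $y_1\le0$, and is negative for $y_1>3/8$. If $s(\hat x)\ge0$, then $\hat x+2\varepsilon e_1$ is reachable for the constraint $s+4\varepsilon$, and it improves $f$ by more than $\varepsilon$. Every run that succeeds on $(f,s)$ thus fails on $(f,s+4\varepsilon)$.

Now (13) holds with $g^f=0$, $g^s=4\varepsilon$, $m=\lfloor\sigma^2/(4\varepsilon)^2\rfloor$, and $N$ in place of $N_x$. As $\varepsilon\to0$, the Hölder bounds required for the uniform guarantee hold with probability tending to one. Under either guarantee, the argument following (13) gives $\mathbb P(N>m)\ge c$. ∎

### A.5 Proof of Lemma 10

We work at $x=0$. Let $\mathcal P$ be the event (D1), so that $\mathbb P(\mathcal P)\ge c\,r^{\nu+d(\nu-1)_+}$.

**One Gaussian coefficient for each scale and direction.** In this step and the next, constants do not depend on $d$.

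Expanding $e^{\lambda x\cdot y}$ in (1) shows that $k$ has the feature map

$$y\mapsto\Big((\beta,\lambda)\mapsto\frac{\lambda^{|\beta|_1/2}\,y^\beta}{\sqrt{\beta!}}\,e^{-\lambda\|y\|^2/2}\Big)$$

into $L^2(\mathbb N_0^d\times(0,\infty))$, with counting measure times $\mu$. Realize $s$ by applying Gaussian white noise to this map.

Let $T_j=[4^j,4^{j+1})$. The normalized indicators of the sets $\{3e_i\}\times T_j$ are orthonormal. Projecting on them gives

$$s=\sum_{j=2}^K\sum_{i=1}^d\xi_{j,i}\,\phi_{j,i}+s_\perp,\qquad\phi_{j,i}(y)=\frac{y_i^3}{\sqrt{6\mu(T_j)}}\int_{T_j}\lambda^{3/2}e^{-\lambda\|y\|^2/2}\,\mu(d\lambda).$$

Here the $\xi_{j,i}$ are independent standard Gaussians, independent of $s_\perp$. Each $\phi_{j,i}$ is odd and has zero value and gradient at the origin. In particular, $\mathcal P$ is independent of $\xi$.

Since $\mu(T_j)\asymp r_j^{2\nu}$, we have $\phi_{j,i}(y)\ge c_0r_j^\nu$ whenever $y_i\ge r_j/2$ and $\|y\|\le2r_j$. Put $\psi_I=\sum_{j=2}^K\phi_{j,i_j}$, so that $\|\psi_I\|_{\mathcal H}^2\le K$. On the $j$-th segment of $\Gamma_I$, all coordinates are nonnegative, and either $y_{i_j}\ge r_j/2$ or $y_{i_{j+1}}\ge r_{j+1}/2$. After decreasing $c_0$, we obtain

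$$\psi_I(y)=-\psi_I(-y)\ge c_0r_j^\nu\quad\text{on the $j$-th segment of }\Gamma_I.\tag{14}$$

**High dimension, $\nu\ne1$.** Let $Z(y)=s(y)-s(0)$ if $\nu<1$, and $Z(y)=s(y)-s(0)-\nabla s(0)\cdot y$ if $\nu>1$. By (2), for $y,y'\in B(0,r_j)$,

$$\big(\mathbb E(Z(y)-Z(y'))^2\big)^{1/2}\le Cr_j^\nu\,\big(\|y-y'\|/r_j\big)^{\min\{\nu,1\}}.$$

Let $M\ge M_0$, where $M_0$ is a large constant. Consider the event that $|Z|\le(c_0M-3)r_j^\nu$ on the $j$-th segment of $\Gamma_I$ and on its reflection through the origin. The index set consists of two segments and $Z(0)=0$. By Dudley's bound and Borell–TIS, the event has probability at least $1-Ce^{-cM^2}\ge1/2$.

Let $A_I$ be the intersection of these events over $j$ with $\mathcal P$. The correlation inequality gives

$$\mathbb P(A_I)\ge\mathbb P(\mathcal P)\,(1-Ce^{-cM^2})^K.$$

On $\mathcal P$, we have $|s-Z|\le2r_j^\nu$ on the same two segments. By (14), if $s\in A_I$, then the origin is a decoy with arm $I$ for $s+M\psi_I$.

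Now draw $i_3,\dots,i_K$ independently and uniformly. Adding $M\psi_I$ adds $M$ to each $\xi_{j,i_j}$ and leaves $s_\perp$ unchanged. The resulting law has density

$$\Lambda(\xi)=e^{M\xi_{2,1}-M^2/2}\prod_{j=3}^K\frac1d\sum_{i=1}^de^{M\xi_{j,i}-M^2/2},\qquad\mathbb E\Lambda^2\le e^{M^2}\Big(1+\frac{e^{M^2}}d\Big)^K.$$

Let $\mathcal D\subseteq\mathcal P$ be the event that the origin is a decoy. By Cauchy–Schwarz and the independence of $\Lambda$ and $\mathcal P$,

$$\min_I\mathbb P(A_I)\le\mathbb E[\Lambda\mathbf 1_{\mathcal D}]\le\big(\mathbb E\Lambda^2\cdot\mathbb P(\mathcal P)\cdot\pi_K\big)^{1/2}.$$

Consequently,

$$\pi_K\ge e^{-M^2}\,\mathbb P(\mathcal P)\left(\frac{(1-Ce^{-cM^2})^2}{1+e^{M^2}/d}\right)^{K}.$$

Choose $M^2=\max\{M_0^2,\frac12\ln d\}$. The last factor is then at least $r^{C'd^{-c'}}$, which proves $\vartheta(\nu,d)\le C_1d^{-c_1}$.

For the remaining claims we use the straight arm $I=(1,\dots,1)$ and the one-dimensional Matérn process $X(t)=s(te_1)$. Constants may again depend on $d$.

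**The cases $\nu=1/2$ and $\nu=3/2$.** Here $X$, respectively $(X,X')$, is a Markov process, and $X$ solves $(\frac d{dt}+a)^{\nu+1/2}X=\text{white noise}$ for some $a>0$ (Hartikainen and Särkkä, 2010). Given the state at zero, the two sides of the process are independent. With $T(t)=\int_0^te^{2au}du$ and an independent Brownian motion $\mathsf B$, we have for $t\ge0$

$$e^{at}X(t)=\begin{cases}X(0)+c\,\mathsf B(T(t)),&\nu=1/2,\\ X(0)+(X'(0)+aX(0))\,t+c\displaystyle\int_0^{T(t)}\frac{\mathsf B(v)}{1+2av}\,dv,&\nu=3/2.\end{cases}$$

Put $\rho=r/K^3$. Require $|X(0)|\le\rho^\nu$ and, for $\nu=3/2$, also $|X'(0)|\le\rho^{1/2}$.

By the reflection principle, $\mathsf B\ge-\rho^{1/2}$ on $[0,T(1)]$ with probability at least $c\rho^{1/2}$. Integrated Brownian motion stays above $-1$ up to time $S$ with probability $S^{-1/4+o(1)}$ (Sinai, 1992). By scaling, it stays above $-\rho^{3/2}$ on $[0,T(1)]$ with probability $\rho^{1/4+o(1)}$. Integration by parts shows that the same lower bound on the integral then holds with the decreasing weight $1/(1+2av)$.

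On these events, $X(t)\ge-CK^{-3/2}t^\nu$ for $r\le t\le1$. The same argument applies independently to $-X(-t)$. For $\nu=3/2$, the derivatives $\partial_is(0)$ with $i\ge2$ are independent of each other and of $X$, by reflection symmetry. Altogether, (D1) and

$$X(t)\ge-CK^{-3/2}t^\nu,\qquad X(-t)\le CK^{-3/2}t^\nu\qquad(r\le t\le1)$$

hold with probability at least $r^{\nu+d(\nu-1)_++a_\nu+o(1)}$, where $a_{1/2}=1$ and $a_{3/2}=1/2$.

By (14), adding $\psi_I/K$ turns the origin into a decoy. This shift has squared norm at most $1/K$. By (4) with $q=K$, the probability $\pi_K$ satisfies the same lower bound. Thus we may take $\vartheta\le a_\nu/\nu$, which equals $2$ and $1/3$, respectively.

**The case $\nu=1$.** Let $Y(t)=(X(t)-X(0))/t$ for $r\le|t|\le1$. By (2), $\mathbb EY(t)^2\le CK$, and the index set can be covered by $(K/u)^C$ balls of radius $u\le1$ in the $L^2$ metric of $Y$.

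The spectral density of $X$ is $O((1+|\omega|)^{-3})$. For $|t'|\le|t|$,

$$\Big|\frac{e^{\mathrm i\omega t}-1}t-\frac{e^{\mathrm i\omega t'}-1}{t'}\Big|\le\min\{\omega^2|t|,\ 2|\omega|,\ 4/|t'|\}.$$

Integration gives $\mathbb E(Y(t)-Y(t'))^2\le C(1+\ln|t/t'|)$.

Let $t_j=2^{-j\sqrt K}$ for integers $0\le j\le\sqrt K$, and let $j(t)$ be the largest index with $t_j\ge|t|$. The process $Y(t)-Y(t_{j(t)})$ has variance at most $C\sqrt K$. By Dudley's bound, the expected supremum of its absolute value is at most $CK^{1/4}\sqrt{\ln K}$. For large $K$, this supremum is at most $K^{1/3}$ with probability at least $1/2$.

Require in addition that $|X(0)|\le r$ and $|Y(t_j)|\le1$ for all $j$. By the correlation inequality, all these conditions hold with probability at least

$$c\,r\,(c/\sqrt K)^{\sqrt K+1}=r^{1+o(1)}.$$

They imply $|X(t)|\le(K^{1/3}+2)|t|$ for $r\le|t|\le1$. Adding $2K^{1/3}y_1\chi(y)$ to $s$ therefore makes the origin a decoy. This shift has squared norm $O(K^{2/3})$, so (4) with $q=K^{1/6}$ yields $\pi_K\ge r^{1+o(1)}$. Hence we may take $\vartheta(1,d)=0$. ∎
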